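# Fitzpatrick functions: equality in the refined Fenchel-Young inequality and copies of $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a proper, lower semicontinuous, convex function $f$ on a real Banach space, the Fitzpatrick function of $\partial f$ satisfies $F_{\partial f}(y,y^*)\le f(y)+f^*(y^*)$. Bauschke, McLaren and Sendov asked where equality holds. Armeniakos and Daniilidis classified the functions for which it holds everywhere, assuming that the space has the Radon-Nikodým property and that the domains of $f$ and $f^*$ have interior points. Up to translations and affine terms, these functions are certain sums of a support function and an indicator function.

We consider functions for which both domains have nonempty relative interior. If the space contains no copy of $\ell_1$, we prove that equality on a relatively open set always comes from product sets inside the graph of $\partial f$, and that the classification holds. In every space containing $\ell_1$, both statements fail for a Lipschitz function of this kind. Each statement therefore characterizes the Banach spaces without copies of $\ell_1$.

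For domains with interior points, the same proof also covers the Radon-Nikodým spaces. Without any condition on the domains, the classification fails in every infinite-dimensional space.

**2020 Mathematics Subject Classification:** Primary 46B20, 47H05; Secondary 46B22, 46N10, 52A41.

**Keywords:** Convex function, Daugavet property, Fenchel-Young inequality, Fitzpatrick function, slicely countably determined set, subdifferential.

## 1 The equality problem: Introduction

In this paper, $X$ is a real Banach space, not necessarily reflexive, paired with its dual $X^*$ by $\langle\cdot|\cdot\rangle$. The function $f\colon X\to\left]-\infty,+\infty\right]$ is always proper, lower semicontinuous, and convex. We identify $\partial f$ with its graph and write $(f\oplus f^*)(y,y^*)=f(y)+f^*(y^*)$. Topological terms refer to the norm unless stated otherwise. The indicator, support, and distance functions of a set $S$ are $\iota_S$, $\sigma_S$, and $d_S$; for $S\subset X^*$, we regard $\sigma_S$ as a function on $X$. The interior of $S$ relative to its closed affine hull is $\operatorname{ri}S$. General references are [1] and [12].

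**Definition 1.1 (Fitzpatrick function and equality set)** The Fitzpatrick function [8] of $\partial f$ is

$$F_{\partial f}\colon(y,y^*)\mapsto\sup_{(x,x^*)\in\partial f}\big(\langle y|x^*\rangle+\langle x|y^*\rangle-\langle x|x^*\rangle\big).\tag{1.1}$$

The *equality set* $E_f$ consists of the points of $\operatorname{dom}f\times\operatorname{dom}f^*$ at which $F_{\partial f}$ and $f\oplus f^*$ agree.

**Fact 1.2** For all $(y,y^*)\in X\times X^*$,

$$\langle y|y^*\rangle\le F_{\partial f}(y,y^*)\le f(y)+f^*(y^*).\tag{1.2}$$

*Proof.* See [5, Proposition 2.1]. The proof of these two inequalities uses the maximal monotonicity of $\partial f$ [10], but not reflexivity. ∎

Bauschke, McLaren and Sendov raised the problem of describing $E_f$ [5, Remark 2.2(iv)]. They found two extreme cases. If $X$ is reflexive and $f$, $f^*$ are finite and Fréchet differentiable, then $E_f=\partial f$ [5, Theorem 2.3]. For indicator functions and for the norm of a Hilbert space, they obtained

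$$F_{\partial f}=f\oplus f^*\quad\text{on }X\times X^*.\tag{1.3}$$

When $X$ is finite-dimensional and $f$, $f^*$ are finite, their [5, Theorem 2.4] amounts to the criterion

$$(y,y^*)\in E_f\iff\big(\exists(z,z^*)\in\partial f\big)\ \ (y,z^*)\in\partial f\ \text{ and }\ (z,y^*)\in\partial f.\tag{1.4}$$

Identity (1.3) holds for all sublinear $f$ [4, Theorem 5.3], and it means that $\partial f$ has only one convex representative function [2, Lemma 3.1]. To describe what is known about the converse, we use two terms.

**Definition 1.3** The function $f$ is *qualified* if $\operatorname{ri}\operatorname{dom}f$ and $\operatorname{ri}\operatorname{dom}f^*$ are nonempty. It is *elementary* if

$$(\forall x\in X)\quad f(\bar x+x)=c+\langle x|\bar x^*\rangle+\sigma_V(x)+\iota_{\overline{K+C}}(x),\tag{1.5}$$

where $(\bar x,\bar x^*,c)\in X\times X^*\times\mathbb R$, the sets $K\subset X$ and $V\subset X^*$ are convex and contain $0$, every element of $V$ vanishes on $K$, and $C\ni0$ is a convex cone on which $\sigma_V$ is finite.

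In finite dimensions, every $f$ is qualified. An elementary function that is finite everywhere is sublinear up to a translation and an additive constant.

The closest earlier work is that of Armeniakos and Daniilidis. They proved that (1.3) leads to a formula of the form (1.5) if $X$ has the Radon-Nikodým property and both domains have interior points [2, Theorem B], or if $X$ is finite-dimensional [2, Theorem 4.18]. (Finiteness of $\sigma_V$ on $C$ is our addition to their formula.) Their argument rests on points of Fréchet differentiability of $f^*$, and they asked whether spaces with weaker differentiability properties can be admitted.

Our objective is to determine the spaces in which the equality problem has this answer for all qualified functions. By the main result, Theorem 5.3, *the qualified solutions of (1.3) are all elementary if and only if $X$ contains no isomorphic copy of $\ell_1$.* The same spaces are characterized by a local statement related to (1.4). The Radon-Nikodým property is therefore neither necessary nor sufficient here: the classification holds in $c_0$ and fails in $\ell_1$. For domains with interior points, Theorem 4.3 gives the classification in a class that includes both the Radon-Nikodým spaces and the spaces without $\ell_1$.

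In place of differentiability, we adapt methods developed for norms with the Daugavet property. Successive refinement of slices and extension of operators into an injective space were used by Kadets, Shvidkoy, Sirotkin and Werner [9]. Choosing almost collinear norming data along a determining sequence of slices is an idea of Avilés, Kadets, Martín, Merí and Shepelska [3].

Section 2 collects auxiliary results. Section 3 describes the interior of $E_f$, and Section 4 derives the classification for domains with interior points. The characterization in terms of $\ell_1$ is proved in Section 5. The examples of Section 6 test the hypotheses.

## 2 The equality problem: Auxiliary results

For $(x,x^*)\in X\times X^*$ and $y,z\in\operatorname{dom}f$, set

$$\gamma(x,x^*)=f(x)+f^*(x^*)-\langle x|x^*\rangle,\qquad\delta(y,z)=f(y)+f(z)-2f\big(\tfrac12y+\tfrac12z\big).\tag{2.1}$$

Both quantities are nonnegative, and $\gamma$ vanishes exactly on $\partial f$.

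Replacing $f$ by $f(\bar x+\cdot)-\langle\cdot|\bar x^*\rangle-c$ merely translates $\gamma$, $\partial f$, and $F_{\partial f}-\langle\cdot|\cdot\rangle$. It affects neither (1.3) nor the properties in Definition 1.3. We call this *moving $(\bar x,\bar x^*)$ to the origin*.

**Fact 2.1**

- (i) $f$ is locally Lipschitz and subdifferentiable on $\operatorname{int}\operatorname{dom}f$.
- (ii) (Brøndsted-Rockafellar) If $\eta>0$ and $\gamma(x,x^*)\le\eta^2$, then some $(z,z^*)\in\partial f$ satisfies $\|z-x\|\le\eta$ and $\|z^*-x^*\|\le\eta$. In particular, $\operatorname{ran}\partial f$ is dense in $\operatorname{dom}f^*$.

*Proof.* See [12, Chapter 2] and [6]. ∎

**Proposition 2.2** Let $y,z\in\operatorname{dom}f$ and $y^*\in\operatorname{dom}f^*$.

- (i) $f(y)+f^*(y^*)-F_{\partial f}(y,y^*)=\inf_{(w,w^*)\in\partial f}\big(\gamma(y,w^*)+\gamma(w,y^*)\big)$.
- (ii) For every $t\in[0,1]$,
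$$tf(y)+(1-t)f(z)-f\big(ty+(1-t)z\big)\le\delta(y,z)=\inf_{w^*\in X^*}\big(\gamma(y,w^*)+\gamma(z,w^*)\big).\tag{2.2}$$
- (iii) If $y\in\operatorname{int}\operatorname{dom}f$, then $(y,y^*)\in E_f$ if and only if $\inf_{w\in\operatorname{dom}f}\big(\gamma(w,y^*)+\delta(y,w)\big)=0$.

*Proof.* (i): Substitute $\langle w|w^*\rangle=f(w)+f^*(w^*)$ in (1.1). (Compare [2, Lemma 4.9].)

(ii): Put $x=ty+(1-t)z$. For every $w^*\in\operatorname{dom}f^*$,

$$tf(y)+(1-t)f(z)-f(x)=t\gamma(y,w^*)+(1-t)\gamma(z,w^*)-\gamma(x,w^*).\tag{2.3}$$

Since $\inf_{w^*}\gamma(x,w^*)=0$, the case $t=\frac12$ gives the equality in (2.2). The inequality then follows from (2.3).

(iii): Necessity follows from (i) and (ii). Conversely, suppose that $\gamma(w,y^*)+\delta(y,w)<t^2$, where $0<t<1$. The point $x=ty+(1-t)w$ is interior to $\operatorname{dom}f$, so there exists $x^*\in\partial f(x)$. By (2.2) and (2.3), $\gamma(y,x^*)<t$. By convexity, $\gamma(x,y^*)\le t\gamma(y,y^*)+t^2$. Let $t\to0$ and use (i). ∎

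The next result is a weak* variant of [5, Theorem 2.6].

**Proposition 2.3** If $F_{\partial f}(y,y^*)<+\infty$, then $y$ lies in the closure of $\operatorname{dom}f$ and $y^*$ lies in the weak* closure of $\operatorname{dom}f^*$.

*Proof.* For $e^*\in X^*$ and $t>0$, (1.1) and (1.2) give

$$\langle y|y^*+te^*\rangle\le F_{\partial f}(y,y^*+te^*)\le F_{\partial f}(y,y^*)+t\sigma_{\operatorname{dom}f}(e^*).$$

Letting $t\to+\infty$, we get $\langle y|e^*\rangle\le\sigma_{\operatorname{dom}f}(e^*)$. In the same way, $\langle e|y^*\rangle\le\sigma_{\operatorname{dom}f^*}(e)$ for all $e\in X$. The separation theorem finishes the proof. ∎

The geometry of $X$ enters through a notion from [3]. A *slice* of a set is a nonempty intersection of that set with an open half-space.

**Definition 2.4** A nonempty bounded convex set $A\subset X$ is *slicely countably determined* (SCD) if it has slices $T_1,T_2,\ldots$ such that $A\subset\overline{\operatorname{conv}}\{z_n\mid n\ge1\}$ whenever $z_n\in T_n$ for all $n$. We call $X$ *separably SCD* if every nonempty separable bounded convex subset of $X$ is SCD.

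**Fact 2.5** If $X$ contains no isomorphic copy of $\ell_1$, or if $X$ has the Radon-Nikodým property, then $X$ is separably SCD.

*Proof.* Both hypotheses pass to closed subspaces. For separable spaces, see [3, Sections 2 and 3]. ∎

## 3 The equality problem: Open sets of equality

Throughout this section, $U=\operatorname{int}\operatorname{dom}f$ and $U^*=\operatorname{int}\operatorname{dom}f^*$ are nonempty, and $O\subset U$ and $O^*\subset U^*$ are nonempty open sets. For each compact $P\subset U$, there is a constant $L$ such that

$$y\in P\ \text{ and }\ \gamma(y,w^*)\le1\quad\Rightarrow\quad\|w^*\|\le L.\tag{3.1}$$

Indeed, $|f|$ is bounded by some $M$ within some distance $r>0$ of $P$. For $\|h\|\le r$, we then have $\langle h|w^*\rangle\le f(y+h)-f(y)+1\le2M+1$.

By Proposition 2.2(iii), equality at $(y,y^*)$ provides an approximate minimizer $z$ of $f-y^*$ such that $f$ is almost affine on $[y,z]$. We first show that one $z$ can serve many points $y$.

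**Proposition 3.1** Suppose that $O\times O^*\subset E_f$. Let $Y\subset O$ be finite, let $y^*\in O^*$, and let $\varepsilon>0$. Then there exists $z\in\operatorname{dom}f$ such that $\gamma(z,y^*)<\varepsilon$ and $\delta(y,z)<\varepsilon$ for all $y\in Y$.

*Proof.* We use induction on the size of $Y$, for all $y^*$ and $\varepsilon$ at once. If $Y=\varnothing$, the definition of $f^*$ suffices.

Let $Y=Y'\cup\{y\}$ with $y\notin Y'$. By (3.1), there exists $t\in\left]0,\frac12\right]$ such that $(1-t)y^*+tw^*\in O^*$ whenever $\gamma(y,w^*)\le1$. Take $\eta\in\left]0,1\right]$ with $3\eta/t<\varepsilon$. Proposition 2.2(i) gives $(w,w^*)\in\partial f$ such that

$$\gamma(y,w^*)+\gamma(w,y^*)<\eta.$$

Put $m^*=(1-t)y^*+tw^*\in O^*$. The function

$$(1-t)\gamma(\cdot,y^*)+t\gamma(\cdot,w^*)-\gamma(\cdot,m^*)\tag{3.2}$$

is constant on $\operatorname{dom}f$, and its value at $w$ is less than $\eta$. The induction hypothesis yields $z$ with $\gamma(z,m^*)<\eta$ and $\delta(y',z)<\eta$ for all $y'\in Y'$. Evaluating (3.2) at $z$, we find

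$$\gamma(z,y^*)+\gamma(z,w^*)<2\eta/t.$$

Hence $\gamma(z,y^*)<\varepsilon$, and (2.2) gives $\delta(y,z)\le\gamma(y,w^*)+\gamma(z,w^*)<\varepsilon$. ∎

**Proposition 3.2** Suppose that $O\times O^*\subset E_f$. Let $P\subset O$ be compact, let $y^*\in O^*$, and let $\varepsilon>0$. Then there exists $(z,z^*)\in\partial f$ such that $\|z^*-y^*\|<\varepsilon$ and $\delta(y,z)<\varepsilon$ for all $y\in P$.

*Proof.* Let $L$ be as in (3.1). Choose a finite set $Y\subset P$ such that every $y\in P$ has some $y'\in Y$ with

$$|f(y)-f(y')|+L\|y-y'\|<\varepsilon/2.\tag{3.3}$$

For $\eta\in\left]0,1\right]$, Proposition 3.1 gives $z_0$ with $\gamma(z_0,y^*)<\eta^2$ and $\delta(y',z_0)<\eta^2$ for all $y'\in Y$. By Fact 2.1(ii), there exists $(z,z^*)\in\partial f$ with $\|z-z_0\|\le\eta$ and $\|z^*-y^*\|\le\eta$. Note that

$$f(z)-f(z_0)\le\langle z-z_0|z^*\rangle\le\eta(\|y^*\|+1).$$

Let $y\in P$ and take $y'$ as in (3.3). By (2.2), some $w^*$ satisfies $\gamma(y',w^*)+\gamma(z_0,w^*)<\eta^2$. Then $\|w^*\|\le L$, and so

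$$\delta(y,z)\le\gamma(y,w^*)+\gamma(z,w^*)\le\eta^2+\varepsilon/2+\eta(\|y^*\|+1+L).$$

It remains to choose $\eta$ small. ∎

**Proposition 3.3** Suppose that $O\times O^*\subset E_f$ and that $K_0=(\partial f)^{-1}(O^*)$ is bounded. For compact $P\subset O$ and $\varepsilon>0$, set

$$S(P,\varepsilon)=\{z\in K_0\mid(\forall y\in P)\ \delta(y,z)<\varepsilon\}.\tag{3.4}$$

Then $K_0\subset\overline{\operatorname{conv}}\,S(P,\varepsilon)$.

*Proof.* Let $(x,x^*)\in\partial f$ with $x^*\in O^*$, and let $v^*\in X^*$. Choose $t>0$ with $x^*+tv^*\in O^*$. By Proposition 3.2, there are $(z_n,z_n^*)\in\partial f$ such that $z_n\in S(P,\varepsilon)$ and $z_n^*\to x^*+tv^*$. Monotonicity gives $\langle z_n-x|z_n^*-x^*\rangle\ge0$. Since $(z_n)$ is bounded, $\liminf\langle z_n-x|v^*\rangle\ge0$. Thus $\langle x|v^*\rangle\le\sigma_{S(P,\varepsilon)}(v^*)$ for every $v^*\in X^*$, as required. ∎

We can now describe the interior of the equality set.

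**Theorem 3.4** Suppose that $X$ is separably SCD. Then

$$O\times O^*\subset E_f\iff(\partial f)^{-1}(O^*)\times\partial f(O)\subset\partial f.\tag{3.5}$$

*Proof.* "⇐": By Proposition 2.2(i), $E_f$ contains $O\times(O^*\cap\operatorname{ran}\partial f)$, which is dense in $O\times O^*$. The functions $F_{\partial f}$ and $f\oplus f^*$ are lower semicontinuous, convex, and finite on $U\times U^*$, hence continuous there. They therefore agree on $O\times O^*$.

"⇒": Fix $(x,x^*)\in\partial f$ with $x^*\in O^*$. We must show that $\partial f(O)\subset\partial f(x)$. Since $f^*$ is Lipschitz near $x^*$, we may shrink $O^*$ around $x^*$ so that $K_0=(\partial f)^{-1}(O^*)$ is bounded. We claim that

$$(\forall y\in O)\quad f\text{ is affine on }[x,y].\tag{3.6}$$

Fix $y\in O$ and $\varepsilon>0$. Because $K_0$ is bounded, there exists $\theta\in\left]0,1\right[$, independent of $\varepsilon$, such that the compact set

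$$P_H=(1-\theta)y+\theta\operatorname{conv}(H\cup\{y\})$$

lies in $O$ for every finite $H\subset K_0$.

*Step 1: A countable subset of $K_0$.* Put $G_0=\{x\}$, and suppose that a countable set $G_n\subset K_0$ is given. For each $g\in G_n$, each finite $H\subset G_n$, and each integer $k\ge1$, Proposition 3.3 provides a countable subset of $S(P_H,1/k)$ whose closed convex hull contains $g$. Adjoin all these sets to $G_n$ to obtain $G_{n+1}$. The countable set $G=\bigcup_nG_n$ then satisfies

$$G\subset\overline{\operatorname{conv}}\big(G\cap S(P_H,\eta)\big)\quad\text{for all finite }H\subset G\text{ and all }\eta>0.\tag{3.7}$$

*Step 2: A sequence whose closed convex hull contains $x$.* The set $\operatorname{conv}G$ is SCD; let $T_1,T_2,\ldots$ be slices as in Definition 2.4. By (3.7), each $T_n$ meets each set $G\cap S(P_H,\eta)$. We can therefore choose, successively,

$$z_n\in T_n\cap G\cap S\big(P_{\{z_1,\ldots,z_{n-1}\}},2^{-n}\varepsilon\big).\tag{3.8}$$

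Then $x\in\overline{\operatorname{conv}}\{z_n\mid n\ge1\}$.

*Step 3: Passage to the limit.* Let $w=\sum_{j=1}^k\lambda_jz_j$ be a convex combination. For $0\le i\le k$, put

$$m_i=1-\theta+\theta\sum_{j\le i}\lambda_j,\qquad u_i=\frac1{m_i}\Big((1-\theta)y+\theta\sum_{j\le i}\lambda_jz_j\Big).$$

Since $m_i\le1$, the weight of $y$ in $u_i$ is at least $1-\theta$, so $u_i\in P_{\{z_1,\ldots,z_i\}}$. For $i\ge1$, we have $m_iu_i=m_{i-1}u_{i-1}+\theta\lambda_iz_i$. Hence (2.2) and (3.8) give

$$m_if(u_i)\ge m_{i-1}f(u_{i-1})+\theta\lambda_if(z_i)-2^{-i}\varepsilon.$$

Summing over $i$ and using convexity, we obtain

$$f\big((1-\theta)y+\theta w\big)\ge(1-\theta)f(y)+\theta f(w)-\varepsilon.\tag{3.9}$$

Now let $w\to x$. The function $f$ is continuous at $(1-\theta)y+\theta x\in O$ and lower semicontinuous at $x$, so (3.9) also holds for $w=x$. As $\varepsilon$ was arbitrary, $f$ meets its chord over $[x,y]$ at the parameter $\theta$. This proves (3.6).

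Finally, let $y\in O$ and $v^*\in\partial f(y)$. For small $s>0$, the point $\tilde y=y+s(y-x)$ lies in $O$. By (3.6), the nonnegative function $\gamma(\cdot,v^*)$ is affine on $[x,\tilde y]$. It vanishes at $y$, which is a strict convex combination of $x$ and $\tilde y$. Hence it vanishes at $x$, and $v^*\in\partial f(x)$. ∎

This yields generic versions of [5, Theorems 2.3 and 2.4].

**Corollary 3.5** Suppose that $X\ne\{0\}$ is separably SCD.

- (i) There is a nowhere dense set outside which (1.4) holds for all $(y,y^*)\in U\times(U^*\cap\operatorname{ran}\partial f)$.
- (ii) If $f$ is strictly convex on $U$, or if $\partial f$ is at most single-valued, then $F_{\partial f}<f\oplus f^*$ on a dense open subset of $U\times U^*$.

*Proof.* The set $E_f\cap(U\times U^*)$ is closed in $U\times U^*$, so its relative boundary is nowhere dense.

(i): The implication "⇐" in (1.4) always holds, by Proposition 2.2(i). At interior points of $E_f$ with $y^*\in\operatorname{ran}\partial f$, Theorem 3.4 gives "⇒".

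(ii): Otherwise $E_f$ contains some $O\times O^*$. Fix $x\in(\partial f)^{-1}(O^*)$, $y\in O\setminus\{x\}$, and $v^*\in\partial f(y)$. By Theorem 3.4, $v^*\in\partial f(x)$, so $f$ is affine on $\left]x,y\right]\subset U$. This excludes strict convexity. If $\partial f$ were at most single-valued, Theorem 3.4 would give $O^*\cap\operatorname{ran}\partial f=\{v^*\}$, contrary to Fact 2.1(ii). ∎

## 4 The equality problem: Equality everywhere

The first two results of this section hold in every Banach space. They are close to [2, Sections 4.1 and 4.2], and we prove them in the form needed here.

**Proposition 4.1** If $f$ is qualified and elementary, then (1.3) holds.

*Proof.* We may assume that $f=\sigma_V+\iota_{\overline{K+C}}$. Then $K\times V\subset\partial f$, and hence

$$F_{\partial f}(y,y^*)\ge\sigma_V(y)+\sigma_K(y^*).\tag{4.1}$$

By (1.2), only points with $F_{\partial f}(y,y^*)<+\infty$ need to be considered. For these, Proposition 2.3 gives $y\in\overline{K+C}$, so $f(y)=\sigma_V(y)$.

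Since $f=\sigma_V$ on the cone $C$, every element of $\operatorname{dom}f^*$ is majorized by $\sigma_V$ on $C$. By Proposition 2.3, so is $y^*$. It follows that

$$\langle x|y^*\rangle-f(x)\le\sigma_K(y^*)$$

for all $x\in K+C$. This set is dense in $\operatorname{dom}f$. The inequality therefore extends to $\operatorname{ri}\operatorname{dom}f$ by continuity, and then to $\operatorname{dom}f$ by convexity along segments. Thus $f^*(y^*)\le\sigma_K(y^*)$. Now compare (4.1) with (1.2). ∎

**Proposition 4.2** Suppose that $U=\operatorname{int}\operatorname{dom}f$ and $U^*=\operatorname{int}\operatorname{dom}f^*$ are nonempty. Set $K_0=(\partial f)^{-1}(U^*)$ and $V_0=\partial f(U)$. If $K_0\times V_0\subset\partial f$, then $f$ is elementary.

*Proof.* By Fact 2.1, $K_0\times V_0$ is nonempty. Move one of its points to the origin and arrange that $f(0)=0$. Then $f=0$ on $K_0$, $f^*=0$ on $V_0$, and the duality product vanishes on $K_0\times V_0$. Put $K=\operatorname{conv}K_0$ and $V=\operatorname{conv}V_0$.

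We have $f\ge\sigma_V$, with equality on $U$. Likewise $f^*\ge\sigma_K$, with equality on $U^*\cap\operatorname{ran}\partial f$ and hence, by continuity, on $U^*$. A proper lower semicontinuous convex function is recovered at an endpoint of a segment as the limit of its values along the segment, if it is finite at the other endpoint. Consequently,

$$f=\sigma_V+\iota_D\quad\text{and}\quad f^*=\sigma_K+\iota_{D^*},\tag{4.2}$$

where $D$ and $D^*$ are the norm closures of $\operatorname{dom}f$ and $\operatorname{dom}f^*$.

Let $h=\sigma_{D^*}$, so that $h^*$ is the indicator function of the weak* closure of $D^*$. We claim that

$$f^*=\sigma_K+h^*.\tag{4.3}$$

By (4.2), it suffices to take $e^*\in\operatorname{dom}\sigma_K\setminus D^*$ and to find $x\in X$ with $\langle x|e^*\rangle>h(x)$.

Choose $u^*\in U^*$ and $r>0$ such that $D^*$ contains the closed ball of radius $r$ about $u^*$. The open segment from $u^*$ to $e^*$ contains a boundary point $w^*$ of $D^*$. Write $e^*=(1+\tau)w^*-\tau u^*$ with $\tau>0$. Since $w^*$ is interior to $\operatorname{dom}\sigma_K$, we have $\sigma_K\le M$ on a closed ball $B$ centered at $w^*$, for some $M$. By (4.2), the convex set

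$$S=B\cap D^*=B\cap\{f^*\le M\}$$

is weak* compact.

Let $\eta>0$ be small. Some point outside $S$ lies within $\eta^2$ of $w^*$. Separating it from $S$ gives a unit vector $x_0\in X$ with $\sigma_S(x_0)\le\langle x_0|w^*\rangle+\eta^2$. Apply Fact 2.1(ii) to $\sigma_S$ and normalize. We obtain a unit vector $x\in X$ and $s^*\in S$ such that $\|s^*-w^*\|\le\eta$ and $\langle x|s^*\rangle=\sigma_S(x)$.

The point $s^*$ is interior to $B$. It therefore maximizes $\langle x|\cdot\rangle$ over the convex set $D^*$ locally, and hence globally. Thus $\langle x|w^*\rangle\ge h(x)-\eta$, while $\langle x|u^*\rangle\le h(x)-r$. For $\eta<\tau r/(1+\tau)$, we conclude that

$$\langle x|e^*\rangle\ge h(x)-(1+\tau)\eta+\tau r>h(x).$$

This proves (4.3).

By (4.3), $f$ is the lower semicontinuous hull of the infimal convolution $\iota_K\,\square\,h$. Hence $D=\overline{K+C}$, where $C=\operatorname{dom}h$. Finally, $V\subset D^*$ shows that $\sigma_V$ is finite on $C$. ∎

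**Theorem 4.3** Suppose that $X$ is separably SCD and that $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have interior points. Then (1.3) holds if and only if $f$ is elementary.

*Proof.* Sufficiency is Proposition 4.1. For necessity, apply Theorem 3.4 with $O=U$ and $O^*=U^*$, and then Proposition 4.2. ∎

## 5 The equality problem and copies of $\ell_1$

We first reduce relative interiors to interiors. This requires passing to a quotient of a subspace.

**Proposition 5.1** Suppose that $0\in\operatorname{ri}\operatorname{dom}f$ and $0\in\operatorname{ri}\operatorname{dom}f^*$, and let $Y$ be the closed linear span of $\operatorname{dom}f$. Then the closed linear span of $\operatorname{dom}f^*$ is $W^\perp$ for a closed subspace $W$ of $Y$. Let $Z=Y/W$, and let $\pi\colon Y\to Z$ and $\rho\colon W^\perp\to Z^*$ be the canonical open surjections. There is a proper lower semicontinuous convex function $g$ on $Z$ with the following properties.

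- (i) $f=g\circ\pi$ on $Y$, and $f^*=g^*\circ\rho$ on $W^\perp$.
- (ii) The sets $\operatorname{ri}\operatorname{dom}f\times\operatorname{ri}\operatorname{dom}f^*$, $\partial f$, and $E_f$ are the preimages under $\pi\times\rho$ of $\operatorname{int}\operatorname{dom}g\times\operatorname{int}\operatorname{dom}g^*$, $\partial g$, and $E_g$, respectively.
- (iii) If $g$ is elementary, then so is $f$.

*Proof.* Let $M$ be the closed linear span of $\operatorname{dom}f^*$. By Fact 2.1(i), $f^*\le\beta$ on the closed ball of $M$ with center $0$ and radius $r$, for some $\beta\in\mathbb R$ and $r>0$. This ball equals

$$\{x^*\in X^*\mid\|x^*\|\le r,\ f^*(x^*)\le\beta\},$$

which is weak* closed. By the Krein-Šmulian theorem, $M=W^\perp$ for a closed subspace $W$ of $X$.

Since $f=\sup_{x^*\in W^\perp}(x^*-f^*(x^*))$, the function $f$ is invariant under translations by $W$. Hence $W\subset Y$, and $f$ induces a function $g$ satisfying (i).

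Item (ii) follows from (i), the openness of $\pi$ and $\rho$, and Proposition 2.2(i). For (iii), lift the two base points in (1.5) and replace $K$, $C$, $V$ by $\pi^{-1}(K)$, $\pi^{-1}(C)$, $\rho^{-1}(V)$. Taking preimages under $\pi$ commutes with closure because $\pi$ is open. ∎

Next we construct solutions of (1.3) that are not elementary. The perturbation by a narrow bump in the proof is the usual argument for the Daugavet property of $C[0,1]$.

**Proposition 5.2** Suppose that a closed subspace $Y$ of $X$ admits a bounded linear surjection $Q\colon Y\to C[0,1]$. Then there is a qualified Lipschitz convex function $f\colon X\to\mathbb R$ that satisfies (1.3) and is not sublinear up to a translation and an additive constant. If $Q$ is injective, then $\operatorname{dom}f^*$ has interior points.

*Proof.* Regard $C[0,1]$ as a subspace of $L_\infty[0,1]$, and let $B$ be the closed unit ball of $C[0,1]$. Since $L_\infty[0,1]$ is injective [1, Section 4.3], $Q$ extends to a bounded linear operator $T\colon X\to L_\infty[0,1]$. Define

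$$f(x)=d_B(Tx)+d_Y(x),\qquad N(x)=\|Tx\|_\infty+d_Y(x).\tag{5.1}$$

The function $f$ is convex and Lipschitz, and $N$ is a continuous seminorm with kernel $W=\ker Q$. With $K=Q^{-1}(B)$, we have $f=\iota_K\,\square\,N$. As $N\le1$ on $K$, it follows that

$$\operatorname{dom}f^*=\{x^*\in X^*\mid x^*\le N\},\quad\text{and}\quad f^*=\sigma_K\ \text{on this set}.\tag{5.2}$$

*Step 1: $f$ is qualified.* By the open mapping theorem, $d_W\le\kappa\|Q\cdot\|_\infty$ on $Y$ for some $\kappa$. For $x\in X$ and $v\in Y$,

$$d_W(x)\le\|x-v\|+\kappa\|Qv\|_\infty\le\kappa\|Tx\|_\infty+(1+\kappa\|T\|)\|x-v\|.$$

Hence $d_W$ is at most a multiple of $N$. By (5.2), $\operatorname{dom}f^*$ is a neighborhood of $0$ in $W^\perp$. If $Q$ is injective, then $W^\perp=X^*$.

*Step 2: A distance formula.* For every $u\in L_\infty[0,1]$,

$$d_B(u)=\max\big\{\|u\|_\infty-1,\ d_{C[0,1]}(u)\big\}.\tag{5.3}$$

The inequality "≥" is clear. For "≤", let $v$ be continuous and let $\tilde v\in B$ be its truncation at $\pm1$. Then $|u-\tilde v|\le\max\{|u|-1,|u-v|\}$ pointwise.

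*Step 3: $f$ satisfies (1.3).* The set in (5.2) is weak* closed. By Proposition 2.3, it suffices to show that every $(y,y^*)\in X\times\operatorname{dom}f^*$ lies in $E_f$. By (5.2), there is a finite signed Borel measure $\mu$ such that $\langle v|y^*\rangle=\int Qv\,d\mu$ for $v\in Y$, and $f^*(y^*)=\|\mu\|$.

Put $u=Ty$ and let $\varepsilon>0$. Choose $w_0\in B$ with $\int w_0\,d\mu>\|\mu\|-\varepsilon$. For a suitable sign $s$, the set $A=\{su>\|u\|_\infty-\varepsilon\}$ has positive Lebesgue measure. It has uncountably many density points, so one of them, say $t_0$, is not an atom of $\mu$. Take a neighborhood $I$ of $t_0$ with $|\mu|(I)<\varepsilon$. Changing $w_0$ only on $I$, we obtain $w\in B$ that equals $s$ near $t_0$. Then

$$\int w\,d\mu>\|\mu\|-3\varepsilon\quad\text{and}\quad\|u+w\|_\infty\ge\|u\|_\infty+1-\varepsilon.$$

Choose $z\in Y$ with $Qz=w$. Then $f(z)=0$ and $\gamma(z,y^*)<3\varepsilon$. By (5.3),

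$$2f\big(\tfrac12y+\tfrac12z\big)=\max\big\{\|u+w\|_\infty-2,\ d_{C[0,1]}(u)\big\}+d_Y(y)\ge f(y)-\varepsilon.$$

Thus $\delta(y,z)\le\varepsilon$, and Proposition 2.2(iii) applies.

*Step 4: No translate of $f$ is sublinear up to a constant.* Suppose that $f(\bar x+\cdot)-f(\bar x)$ is sublinear. Since $|f-N|\le1$, this function equals $N$. The set of minimizers of $f$ is then $\bar x+W$. But $f$ is minimized at every point of $K$, and $Q$ is not constant on $K$. This is a contradiction. ∎

We have reached the main result.

**Theorem 5.3** For a real Banach space $X$, the following are equivalent.

- (i) $X$ contains no isomorphic copy of $\ell_1$.
- (ii) Whenever $f$ is qualified and $O\times O^*\subset E_f$ for relatively open sets $O\subset\operatorname{ri}\operatorname{dom}f$ and $O^*\subset\operatorname{ri}\operatorname{dom}f^*$, we have $(\partial f)^{-1}(O^*)\times\partial f(O)\subset\partial f$.
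- (iii) A qualified function $f$ satisfies $F_{\partial f}=f\oplus f^*$ if and only if it is elementary.
- (iv) Every qualified Lipschitz convex function $f\colon X\to\mathbb R$ with $F_{\partial f}=f\oplus f^*$ is sublinear up to a translation and an additive constant.

*Proof.* In the first two implications, we move a point of $\operatorname{ri}\operatorname{dom}f\times\operatorname{ri}\operatorname{dom}f^*$ to the origin and use the notation of Proposition 5.1.

"(i)⇒(ii)": We may assume that $O$ and $O^*$ are nonempty. The space $Z$ contains no copy of $\ell_1$, because a bounded lifting of a sequence equivalent to the unit vector basis of $\ell_1$ is again such a sequence. By Fact 2.5, Theorem 3.4 applies to $g$ and the open sets $\pi(O)$ and $\rho(O^*)$. Proposition 5.1(ii) transfers the conclusion to $f$.

"(ii)⇒(iii)": Suppose that $f$ is qualified and satisfies (1.3). Apply (ii) to the two relative interiors. By Proposition 5.1(ii), $g$ satisfies the hypothesis of Proposition 4.2. Hence $g$ is elementary, and so is $f$. The converse is Proposition 4.1.

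"(iii)⇒(iv)": If $f$ is finite everywhere, the indicator term in (1.5) vanishes.

"(iv)⇒(i)": Every separable Banach space is a quotient of $\ell_1$ [1, Section 2.3]. Thus Proposition 5.2 applies whenever $X$ has a subspace isomorphic to $\ell_1$, and it contradicts (iv). ∎

**Remark 5.4** The space $\ell_1$ has the Radon-Nikodým property. There the classification holds for domains with interior points but fails for qualified functions. If $X$ contains a copy of $C[0,1]$, as $\ell_\infty$ does, then Proposition 5.2 shows that it fails even for domains with interior points. Hence the assumption on $X$ in [2, Theorem B] can be weakened, as in Theorem 4.3, but it cannot be removed.

Our results leave one class of spaces undetermined.

**Open Problem 5.5** In exactly which Banach spaces does the conclusion of Theorem 4.3 hold for all $f$ such that $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have interior points?

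## 6 The equality problem: Examples

The exceptional set in Corollary 3.5(i) is needed, even in Hilbert space.

**Example 6.1 (failure of the finite-dimensional criterion)** On $X=\mathbb R\times\ell_2$, let

$$f(s,x)=\max\Big\{s^2+\sum_{n\ge1}\frac{x_n^2}{n}+\big(\max\{\|x\|-1,0\}\big)^2,\ \ 2s-1+\sup_{n\ge1}x_n\Big\}.\tag{6.1}$$

Then $f$ and $f^*$ are finite, and (1.4) fails for $y=(1,0)$ and $y^*=0$.

*Proof.* The conjugate is finite because $f$ grows quadratically. The only minimizer of $f$ is $0$, and $f(0)=0$. For $z_n=(0,e_n)$, we have $\gamma(z_n,0)=1/n$ and $\delta(y,z_n)\le1/n$. Hence $(y,0)\in E_f$ by Proposition 2.2(iii).

The right-hand side of (1.4) would force $z=0$ and make $f$ affine on $[0,y]$. However, $f(s,0)=s^2$. ∎

By Theorem 5.3, the classification needs no condition on the domains when $\dim X<\infty$. This is true in no other space.

**Example 6.2 (a function that is not qualified)** Suppose that $\dim X=\infty$. Then there is a Lipschitz, Fréchet differentiable, convex function $f\colon X\to\mathbb R$ that satisfies (1.3) and is not elementary. If $X$ is separable, $f$ can be chosen strictly convex.

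*Proof.* Take a biorthogonal sequence $(x_n,x_n^*)$ with $\|x_n^*\|\le4^{-n}$, and define $T\colon X\to\ell_2$ by $Tx=(\langle x|x_n^*\rangle)_n$. The range of $T$ is dense and omits $b=(2^{-n})_n$. Thus

$$f(x)=\|Tx-b\|\tag{6.2}$$

is Lipschitz and Fréchet differentiable, and its infimum $0$ is not attained. A finite elementary function that is bounded below attains its infimum, so $f$ is not elementary.

The domain of $f^*$ is the weak* compact set $\{T^*a\mid\|a\|\le1\}$, on which $f^*(T^*a)=\langle b|a\rangle$. For $y,z\in X$ and $\|a\|\le1$, we therefore have $\gamma(z,T^*a)\le2f(z)$. The triangle inequality gives $\delta(y,z)\le2f(z)$. Propositions 2.2(iii) and 2.3 now yield (1.3).

If $X$ is separable, choose the $x_n^*$ so that they separate points. Then distinct points $x$ give nonproportional vectors $Tx-b$, and $f$ is strictly convex. ∎

**Remark 6.3** Let $X=\ell_2$ and let $f$ be the strictly convex function of Example 6.2.

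- (i) The function $f^*$ also satisfies (1.3), by symmetry. It is not elementary: since its domain is bounded, it would otherwise be an indicator function plus a continuous affine function, and then $f$ would be elementary. So neither half of the qualification can be omitted.
- (ii) Let $S$ be a nonzero bounded skew operator. Then $\nabla f+S$ is maximal monotone and strictly monotone, and it is not a subdifferential. The linear automorphism $(x,x^*)\mapsto(x,x^*+Sx)$ preserves the duality product and carries $\nabla f$ onto $\nabla f+S$. Hence $\nabla f+S$ has only one representative function. In infinite dimensions, this disproves the conjecture of [2, Remark 3.6(ii)] that paramonotone operators with this property are subdifferentials.

Finally, Corollary 3.5(ii) requires an assumption on $X$. Here we use the recent theorem of Dantas, Kaasik and Perreau [7] that there is a Banach space $E$ with the Daugavet property whose norm is strictly convex and Gâteaux differentiable away from $0$.

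**Example 6.4 (smooth and strictly convex, with interior points)** Let $E$ be such a space. Take $e\in E$ and $e^*\in E^*$ with $\langle e|e^*\rangle=1$, and put $X=\ker e^*$. Then $f\colon X\to\mathbb R\colon x\mapsto\|e+x\|$ is strictly convex and Gâteaux differentiable, $\operatorname{dom}f^*$ is the closed unit ball of $X^*$, and (1.3) holds.

*Proof.* Only (1.3) needs an argument. Let $y,z\in X$ and $y^*\in\operatorname{dom}f^*$. By Shvydkoy's description of the Daugavet property in terms of weakly open sets [11, Section 2], there is a net $(b_\alpha)$ in $E$ that converges weakly to $e+z$ and satisfies

$$\|b_\alpha\|\le f(z)\quad\text{and}\quad\|e+y+b_\alpha\|\to f(y)+f(z).$$

Put $z_\alpha=b_\alpha-\langle b_\alpha|e^*\rangle e\in X$. Then $z_\alpha\to z$ weakly and $\|e+z_\alpha-b_\alpha\|\to0$. Hence $\delta(y,z_\alpha)\to0$ and $\limsup\gamma(z_\alpha,y^*)\le\gamma(z,y^*)$. Since $\inf_z\gamma(z,y^*)=0$, Propositions 2.2(iii) and 2.3 give (1.3). ∎
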